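\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\icr}{\operatorname{icr}}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
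\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\allowdisplaybreaks

\begin{document}

\title{\textsf{Ryu, Malitsky-Tam, and Campoy splitting converge strongly\\
for convex sets whose intrinsic cores intersect}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Singh, and Wang proved that, for closed linear subspaces of a Hilbert space, the splitting methods of Ryu, of Malitsky and Tam, and of Campoy converge in norm and find the nearest point in the intersection. Their result has been extended to larger families of methods and to linear relations. For general closed convex sets, however, even the Douglas-Rachford algorithm may fail to converge in norm.

We replace linearity by a constraint qualification. These methods, and all graph splitting methods, converge \emph{strongly} for closed convex sets whose \emph{intrinsic cores} (algebraic relative interiors) have a common point. The relaxation parameters need only satisfy the divergent-series condition, and the limit is the projection whenever the intersection is affine. We also prove a converse: every point of a closed convex set that is not in its intrinsic core gives rise to merely weak convergence, once extra variables and affine constraints through that point are added.
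\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 65K05; Secondary 41A50, 49M27, 52A05, 90C25.

\noindent{\bfseries Keywords:}
Campoy splitting, convex feasibility, Douglas-Rachford algorithm, Hilbert space, intrinsic core, Malitsky-Tam splitting, Ryu splitting, strong convergence.
}

\section{Introduction}

Our standing assumption is that
\begin{equation*}
\text{$X$ is a real Hilbert space,}
\end{equation*}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. Given maximally monotone operators $A_1,\ldots,A_n$ on $X$, where $n\geq2$, one wishes to
\begin{equation}\label{e:prob}
\text{find $x\in\zer(A_1+\cdots+A_n)$}
\end{equation}
using only the individual resolvents. If $A_i=N_{C_i}$ is the normal cone operator of a closed convex set $C_i$, then \eqref{e:prob} asks for a point in $C_1\cap\cdots\cap C_n$. For $n=2$, the classical tool is the Douglas-Rachford algorithm \cite{LM}. The methods of Ryu \cite{Ryu} (for $n=3$), of Malitsky and Tam \cite{MT}, and of Campoy \cite{Campoy} handle more operators while working in $X^{n-1}$, as do the graph splitting methods of Bredies, Chenchene, and Naldi \cite{BCN}. The general theory gives \emph{weak} convergence.

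Bauschke, Singh, and Wang \cite{BSW} showed that if the sets $C_i$ are linear subspaces, or affine subspaces with a common point, then the methods of \cite{Ryu,MT,Campoy} converge \emph{strongly} to a \emph{projection} onto the intersection. This has since been extended to linear relations \cite{BMSW}, to graph splitting \cite{ABCL}, to divergent-series relaxation parameters \cite{BBG}, and to schemes with linear forward steps \cite{DTT}. Inconsistent problems are studied in \cite{CLT}. The strong convergence results of \cite{ABCL,BBG,BMSW,DTT} all require linear or affine data. Some restriction is unavoidable: using the sets of Hundal \cite{Hundal}, B\`ui, Luo, and Wang \cite{BLW} proved that the Douglas-Rachford algorithm need not converge strongly for a subspace and a cone.

\emph{Our goal is to determine how far the subspace hypothesis in \cite{BSW} can be relaxed.} The answer is expressed through the \emph{intrinsic core} of a convex set $C$,
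\begin{equation*}
\icr C:=\menge{c\in C}{(\forall x\in C)(\exists\,\delta>0)\;\; c-\delta(x-c)\in C}.
\end{equation*}
We prove that all the resolvent splitting methods named in the first paragraph converge strongly as soon as
\begin{equation}\label{e:CQ}
\icr C_1\cap\cdots\cap\icr C_n\neq\varnothing,
\end{equation}
and that the limit is the projection if the \emph{intersection} is affine (Theorem~\ref{t:main}). An affine subspace is its own intrinsic core, so the convergence theorems of \cite{BSW} are special cases. The sets need not be symmetric, boundedly compact, or have interior points relative to their closed affine hulls.

Both conclusions are sharp, for each method and each admissible parameter sequence. If $C$ is any closed convex set and $c\in C\smallsetminus\icr C$, then strong convergence fails for some problem made of $C$, extra variables, and affine constraints through $c$ (Theorem~\ref{t:converse}). In particular, \eqref{e:CQ} cannot be weakened to quasi relative interiors. If $C$ is not affine and $\icr C\neq\varnothing$, then some problem of this kind satisfies \eqref{e:CQ} but has a limit other than the projection (Theorem~\ref{t:notproj}).

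Let us indicate the origin of the ideas we use. Baillon, Bruck, and Reich \cite{BBR} obtained strong convergence for iterates of odd averaged mappings, which covers sets with a common centre of symmetry when the relaxation parameter is constant. Inequalities that can replace oddness go back to Br\'ezis and Browder \cite{BB}; see also Bruck \cite{Bruck} and, for semigroups, Gripenberg \cite{Grip}. Condition \eqref{e:CQ} has appeared in the study of \emph{products of projections}. Dye and Reich \cite{DR} used a common ``weak internal point'' to obtain weak convergence of unrestricted products, and Borodin and Kopeck\'a \cite{BK} studied norm convergence of remote projections onto ``quasi-symmetric'' sets. To our knowledge, neither the sufficiency of \eqref{e:CQ} for splitting methods nor the converse has been established before.

Section~\ref{sec:aux} contains the tools on intrinsic cores and nonexpansive iterations. In Section~\ref{sec:known}, we write the algorithms in a common form. Strong convergence is proved in Section~\ref{sec:main}, and the converse results in Section~\ref{sec:sharp}. Section~\ref{sec:end} closes with two questions.

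Unexplained notation is that of \cite{BC}. A real matrix acts blockwise on products of copies of a Hilbert space. For $a\in\RR^m$ and a vector $x$, we write $a\otimes x:=(a_1x,\ldots,a_mx)$, and we set $\one:=(1,\ldots,1)\in\RR^n$. The relaxation parameters always satisfy
\begin{equation}\label{e:lambda}
(\forall k\in\NN)\;\;\lambda_k\in[0,1]\quad\text{and}\quad\sum_{k\in\NN}\lambda_k(1-\lambda_k)=+\infty.
\end{equation}

\section{Auxiliary results}
\label{sec:aux}

\subsection{Intrinsic cores}

The set $\icr C$ is called the relative interior in \cite[Definition~6.9]{BC}. It contains every centre of symmetry of $C$, and every point that is interior to $C$ relative to its closed affine hull. It may be much larger.

\begin{example}\label{ex:box}
Let $X=L^2[0,1]$ and $C=\menge{x}{0\leq x\leq1\text{ a.e.}}$. Then $C$ has empty interior and dense affine hull. Nevertheless,
\begin{equation*}
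\icr C=\menge{c}{(\exists\,\varepsilon>0)\;\;\varepsilon\leq c\leq1-\varepsilon\text{ a.e.}}.
\end{equation*}
For ``$\supseteq$'' take $\delta=\varepsilon$, and for ``$\subseteq$'' test with $x=0$ and $x=1$. Every $c$ with $0<c<1$ a.e.\ satisfies $N_C(c)=\{0\}$ and thus lies in the quasi relative interior of $C$, which is therefore strictly larger than $\icr C$.
\end{example}

The following uniformity property is known (see \cite{BK}). We include the short argument.

\begin{fact}\label{f:unif}
Let $C\subseteq X$ be closed and convex, let $c\in\icr C$, and let $B\subseteq C$ be bounded. Then there exists $\delta>0$ such that $c-\delta(x-c)\in C$ for every $x\in B$.
\end{fact}
\begin{proof}
We may assume that $c=0$. If the claim fails, pick $x_j\in B$ with $-4^{-j}x_j\notin C$ for $j\geq1$. The point $x:=\sum_{j\geq1}2^{-j}x_j$ and all the points $x-2^{-j}x_j$ lie in $C$. Take $\delta>0$ with $-\delta x\in C$. Then
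\begin{equation*}
-\tfrac{\delta}{1+\delta}2^{-j}x_j=\tfrac{1}{1+\delta}(-\delta x)+\tfrac{\delta}{1+\delta}(x-2^{-j}x_j)\in C.
\end{equation*}
Since $0\in C$, this gives $-4^{-j}x_j\in C$ for large $j$, which is absurd.
\end{proof}

The next definition is a condition of the type considered in \cite{BB,Grip}.

\begin{definition}
A monotone operator $A$ is \emph{balanced} at $(c,c^*)\in\gra A$ if, for every bounded subset $B$ of $\gra A$, there exists $\kappa\geq0$ such that all $(x,u),(y,v)\in B$ satisfy
\begin{equation}\label{e:bal}
\scal{x-c}{v-c^*}+\scal{y-c}{u-c^*}\geq-\kappa\big(\scal{x-c}{u-c^*}+\scal{y-c}{v-c^*}\big).
\end{equation}
\end{definition}

A monotone linear relation is balanced at $(0,0)$ with $\kappa=1$, because $\scal{x+y}{u+v}\geq0$.

\begin{lemma}\label{l:bal}
Let $C\subseteq X$ be closed and convex, and let $c\in\icr C$. Then $N_C$ is balanced at $(c,0)$.
\end{lemma}
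\begin{proof}
Assume that $c=0$, and let $(x,u),(y,v)$ range over a bounded subset of $\gra N_C$. By Fact~\ref{f:unif}, we have $-\delta y\in C$ for one fixed $\delta>0$. Hence $\scal{-\delta y-x}{u}\leq0$, that is, $\scal{y}{u}\geq-\delta^{-1}\scal{x}{u}$. Exchange the two pairs and add.
\end{proof}

\subsection{Nonexpansive iterations}

For a nonexpansive $T\colon X\to X$ and $z_0\in X$, consider the iteration
\begin{equation}\label{e:KM}
z_{k+1}:=(1-\lambda_k)z_k+\lambda_kTz_k.
\end{equation}
Its residuals are nonincreasing:
\begin{equation}\label{e:res}
\|z_{k+1}-Tz_{k+1}\|\leq\|z_{k+1}-Tz_k\|+\|z_k-z_{k+1}\|=\|z_k-Tz_k\|.
\end{equation}

\begin{fact}\label{f:KM}
Let $T\colon X\to X$ be nonexpansive.
\begin{enumerate}
\item If $\Fix T\neq\varnothing$, then the sequence \eqref{e:KM} is Fej\'er monotone with respect to $\Fix T$, converges weakly to a point in $\Fix T$, and satisfies $z_k-Tz_k\to0$.
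\item If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $y\in\Fix T$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Theorem~5.15 and Corollary~4.28]{BC}.
\end{proof}

Hypothesis \eqref{e:BB} below is the Br\'ezis-Browder inequality \cite{BB} along the orbit. The classical arguments compare an orbit with its shifts, which are no longer orbits of the same iteration when $\lambda_k$ varies. We use instead the representation of \eqref{e:KM} by Bernoulli trials, which Cominetti, Soto, and Vaisman \cite{CSV} employed to bound residuals.

\begin{lemma}\label{l:strong}
Let $T\colon X\to X$ be nonexpansive with $T0=0$, let $(z_k)_{k\in\NN}$ be given by \eqref{e:KM}, and set $b_k:=\|z_k\|^2-\|Tz_k\|^2\geq0$. Suppose that, for some $\kappa\geq0$,
\begin{equation}\label{e:BB}
(\forall k,l\in\NN)\quad\scal{Tz_k}{Tz_l}\leq\scal{z_k}{z_l}+\kappa(b_k+b_l).
\end{equation}
Then $(z_k)_{k\in\NN}$ converges strongly to a point in $\Fix T$.
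\end{lemma}
\begin{proof}
By Fact~\ref{f:KM}, the sequences $(z_k)$ and $(Tz_k)$ converge weakly to some $\bar z\in\Fix T$, and $\ell:=\lim\|z_k\|^2$ exists. Convexity gives $\|z_{k+1}\|^2\leq\|z_k\|^2-\lambda_kb_k$, so
\begin{equation}\label{e:sumb}
\sum_{k\in\NN}\lambda_kb_k\leq\|z_0\|^2-\ell.
\end{equation}
It suffices to prove that
\begin{equation}\label{e:claim}
\ell\leq\scal{z_0}{\bar z}+2\kappa\big(\|z_0\|^2-\ell\big).
\end{equation}
Indeed, every tail of the sequence satisfies our hypotheses, so \eqref{e:claim} then holds with $z_k$ in place of $z_0$. Letting $k\to\infty$ gives $\ell\leq\|\bar z\|^2$, whence $\lim\|z_k-\bar z\|^2=\ell-\|\bar z\|^2\leq0$.

Set $v_{-1}:=z_0$, $\lambda_{-1}:=1$, and $v_k:=Tz_k$ for $k\geq0$. By induction,
\begin{equation}\label{e:unroll}
z_m=\sum_{k=-1}^{m-1}\pi_k^mv_k,\quad\text{where}\quad\pi_k^m:=\lambda_k\prod_{i=k+1}^{m-1}(1-\lambda_i).
\end{equation}
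Fix $N\geq1$. Let $I$ be a random subset of $\{0,\ldots,N-1\}$ that contains each $k$ independently with probability $\lambda_k$. List its elements as $\tau_1>\cdots>\tau_S$, and set $\tau_0:=N$ and $\tau_j:=-1$ for $j>S$. Given $\tau_0,\ldots,\tau_j$ with $\tau_j=m\geq0$, the probability that $\tau_{j+1}=k$ is $\pi_k^m$. By \eqref{e:unroll}, the conditional mean of $v_{\tau_{j+1}}$ is then $z_{\tau_j}$.

Let $I'$, $S'$, $(\tau_j')$ be an independent copy, and set $R:=\min\{S,S'\}$. The event $\{j\leq R\}$ is the event $\{\tau_j\geq0,\,\tau_j'\geq0\}$. Conditioning on both sequences up to index $j$ and using independence, we get
\begin{equation*}
h_j:=\EE\big[1_{\{j\leq R\}}\scal{z_{\tau_j}}{z_{\tau_j'}}\big]
=\EE\big[1_{\{j\leq R\}}\scal{v_{\tau_{j+1}}}{v_{\tau_{j+1}'}}\big].
\end{equation*}
On $\{j+1\leq R\}$, we estimate the last inner product by \eqref{e:BB}. On $\{R=j\}$, one of its indices is $-1$, so it equals $\scal{z_0}{v_\sigma}$, where $\sigma:=\max\{\tau_{R+1},\tau_{R+1}'\}$. Thus
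\begin{equation*}
h_j\leq h_{j+1}+\kappa\,\EE\big[1_{\{j+1\leq R\}}(b_{\tau_{j+1}}+b_{\tau_{j+1}'})\big]+\EE\big[1_{\{R=j\}}\scal{z_0}{v_\sigma}\big].
\end{equation*}
Sum over $j=0,\ldots,N$. Since $h_0=\|z_N\|^2$, $h_{N+1}=0$, and $\EE\sum_{k\in I}b_k=\sum_{k<N}\lambda_kb_k$, it follows from \eqref{e:sumb} that
\begin{equation}\label{e:finiteN}
\|z_N\|^2\leq\EE\scal{z_0}{v_\sigma}+2\kappa\big(\|z_0\|^2-\ell\big).
\end{equation}

Now fix $m\in\NN$. The larger of the sets $I,I'$ has exactly $|S-S'|$ elements not exceeding $\sigma$. Hence $\sigma<m$ implies $|S-S'|\leq m$. The variable $S-S'$ is a sum of independent centred variables bounded by $1$, and its variance $2\sum_{k<N}\lambda_k(1-\lambda_k)$ tends to $+\infty$. By Lindeberg's central limit theorem, the probability that $\sigma<m$ therefore tends to $0$ as $N\to\infty$. Because $\scal{z_0}{v_k}\to\scal{z_0}{\bar z}$, we conclude that $\EE\scal{z_0}{v_\sigma}\to\scal{z_0}{\bar z}$. So \eqref{e:finiteN} yields \eqref{e:claim}.
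\end{proof}

The last lemma of this section is needed only in Section~\ref{sec:sharp}. It describes how the iterates of a slightly perturbed operator drift along the fixed point set of the unperturbed one. It is in the spirit of the approximation theorems of Br\'ezis and Pazy \cite{BP}.

\begin{lemma}\label{l:slow}
Let $(T_\theta)_{\theta\in[0,1]}$ be nonexpansive operators on $X$ such that $T_\theta\to T_0$ uniformly on bounded sets as $\theta\to0^+$. Let $\tau>0$, and let $y\colon[0,\tau]\to X$ be continuous and piecewise $C^1$, with right derivative $y'$. Suppose that, for every $t\in\left[0,\tau\right[$, there are vectors $y_\theta(t)$ and $v(t)$ such that
\begin{equation}\label{e:slow1}
y_\theta(t)\to y(t)\quad\text{and}\quad\theta^{-1}\big(T_\theta y_\theta(t)-y_\theta(t)\big)\to v(t)\quad\text{as $\theta\to0^+$,}
\end{equation}
and
\begin{equation}\label{e:slow2}
(\forall z\in\Fix T_0)\quad\scal{z-y(t)}{v(t)-y'(t)}\leq0.
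\end{equation}
Let $(z_k^\theta)_{k\in\NN}$ be generated by \eqref{e:KM} for $T_\theta$, with $z_0^\theta=y(0)$. Then $\inf_{k\geq1}\|z_k^\theta-y(\tau)\|\to0$ as $\theta\to0^+$.
\end{lemma}
\begin{proof}
Each step of \eqref{e:KM} is nonexpansive, so we may start from $y_\theta(0)$ instead of $y(0)$. Set $\Lambda:=\|v(0)\|+1$. For small $\theta$, \eqref{e:slow1} and \eqref{e:res} give $\|T_\theta z_k^\theta-z_k^\theta\|\leq\Lambda\theta$ for all $k$. Set $t_k:=\theta\sum_{j<k}\lambda_j$, which tends to $+\infty$ with $k$. For $t_k\leq t<t_{k+1}$, define
\begin{equation*}
\zeta_\theta(t):=z_k^\theta\quad\text{and}\quad z_\theta(t):=z_k^\theta+\tfrac{t-t_k}{\theta}\big(T_\theta z_k^\theta-z_k^\theta\big).
\end{equation*}
Then $z_\theta$ is $\Lambda$-Lipschitz, its right derivative is $z_\theta'=\theta^{-1}(T_\theta\zeta_\theta-\zeta_\theta)$, and $\|z_\theta-\zeta_\theta\|\leq\Lambda\theta$. The functions $\psi_\theta:=\scal{z_\theta-y}{z_\theta'-y'}$ are uniformly bounded on $\left[0,\tau\right[$, and
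\begin{equation}\label{e:energy}
\|z_\theta(\tau)-y(\tau)\|^2=\|y_\theta(0)-y(0)\|^2+2\int_0^\tau\psi_\theta(t)\,dt.
\end{equation}

Fix $t\in\left[0,\tau\right[$ and omit it from the notation. Since $\Id-T_\theta$ is monotone,
\begin{equation*}
\scal{\zeta_\theta-y_\theta}{z_\theta'-\theta^{-1}(T_\theta y_\theta-y_\theta)}\leq0.
\end{equation*}
By \eqref{e:slow1}, this implies $\limsup_{\theta\to0^+}\scal{z_\theta-y}{z_\theta'-v}\leq0$. Next, $\zeta_\theta$ is bounded and $\zeta_\theta-T_0\zeta_\theta\to0$. Its weak sequential cluster points as $\theta\to0^+$ thus lie in $\Fix T_0$, by Fact~\ref{f:KM}(ii). Hence \eqref{e:slow2} implies $\limsup_{\theta\to0^+}\scal{z_\theta-y}{v-y'}\leq0$. Adding, we obtain $\limsup_{\theta\to0^+}\psi_\theta(t)\leq0$.

Fatou's lemma, applied in \eqref{e:energy} along any sequence $\theta\to0^+$, shows that $z_\theta(\tau)\to y(\tau)$. So $\zeta_\theta(\tau)\to y(\tau)$. If $\theta<\tau$, then $\zeta_\theta(\tau)=z_k^\theta$ for some $k\geq1$.
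\end{proof}

\section{Ryu, Malitsky-Tam, and Campoy splitting}
\label{sec:known}

\subsection{A common form}

We use a matrix description which, up to notation and scaling, is standard; see \cite{BCN,Tam,DTT}. A \emph{scheme} is a pair of matrices $D\in\RR^{(n-1)\times n}$ and $K\in\RR^{n\times n}$ such that
\begin{enumerate}
\item $\ker D=\RR\one$;
\item $K$ is lower triangular with positive diagonal entries;
\item $Q:=K+K^\intercal-D^\intercal D$ is positive semidefinite, and $Q\one=0$.
\end{enumerate}
For $\bz\in X^{n-1}$, let $M\bz:=\bx\in X^n$ be the unique solution of
\begin{equation}\label{e:M}
D^\intercal\bz-K\bx\in A_1x_1\times\cdots\times A_nx_n.
\end{equation}
It is computed with one resolvent per operator:
\begin{equation}\label{e:Mrec}
x_i=J_{A_i/K_{ii}}\Big(\tfrac{1}{K_{ii}}\Big((D^\intercal\bz)_i-\sum_{j<i}K_{ij}x_j\Big)\Big),\qquad i=1,\ldots,n.
\end{equation}
In particular, $M$ is Lipschitz continuous, with a constant depending only on the scheme. The \emph{splitting operator} and the \emph{governing sequence} are
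\begin{equation}\label{e:alg}
T:=\Id-DM\quad\text{and}\quad\bz_{k+1}:=(1-\lambda_k)\bz_k+\lambda_kT\bz_k,
\end{equation}
and $(M\bz_k)_{k\in\NN}$ is the \emph{shadow sequence}.

By (i), $D$ is surjective, and $D^\intercal$ is a bijection onto the vectors whose components sum to zero. By (iii), $K^\intercal\one=-K\one$, and so $\one^\intercal K\one=0$. Hence there is a unique $\alpha\in\RR^{n-1}$ with
\begin{equation}\label{e:alpha}
D^\intercal\alpha=K\one,\quad\text{and then}\quad\one^\intercal K=-\alpha^\intercal D.
\end{equation}
We have $\alpha\neq0$ because $(K\one)_1=K_{11}>0$. The next lemma records familiar properties in the form we need.

\begin{lemma}\label{l:basic}
The following hold.
\begin{enumerate}
\item If $D^\intercal\bz=K\bx+\bu$ and $D^\intercal\bz'=K\bx'+\bu'$, then
\begin{equation}\label{e:pair}
\scal{\bz}{\bz'}-\scal{\bz-D\bx}{\bz'-D\bx'}=\scal{\bx}{\bu'}+\scal{\bx'}{\bu}+\scal{Q\bx}{\bx'}.
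\end{equation}
\item $T$ is nonexpansive.
\item $\bz\in\Fix T$ if and only if $\bz=\alpha\otimes x+\bw$ for some $x\in X$ and $\bw\in X^{n-1}$ with $D^\intercal\bw\in A_1x\times\cdots\times A_nx$. In this case, $M\bz=\one\otimes x$ and $x$ solves \eqref{e:prob}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The left side equals $\scal{D^\intercal\bz}{\bx'}+\scal{\bx}{D^\intercal\bz'}-\scal{D^\intercal D\bx}{\bx'}$. Substitute the two hypotheses.

(ii): In (i), let both triples be the difference of two triples of the form $(\bz,M\bz,D^\intercal\bz-KM\bz)$. The right side of \eqref{e:pair} is then nonnegative by monotonicity.

(iii): We have $\bz\in\Fix T$ exactly when $M\bz=\one\otimes x$ for some $x$. By \eqref{e:M} and \eqref{e:alpha}, this means that $D^\intercal(\bz-\alpha\otimes x)\in A_1x\times\cdots\times A_nx$. The components of the vector on the left sum to zero.
\end{proof}

\subsection{Ryu splitting}

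Here $n=3$, and $T\bz=\bz+(x_3-x_1,x_3-x_2)$, where
\begin{equation*}
x_1=J_{A_1}z_1,\quad x_2=J_{A_2}(x_1+z_2),\quad x_3=J_{A_3}(x_1+x_2-z_1-z_2).
\end{equation*}
This is the scheme with $Da=(a_1-a_3,a_2-a_3)$ and $Ka=(a_1,a_2-a_1,a_3-a_1-a_2)$. We find $\scal{Qa}{a}=(a_1-a_2)^2$ and $\alpha=(1,0)$.

\subsection{Malitsky-Tam splitting}

Here $n\geq3$, and $T\bz=\bz+(x_{i+1}-x_i)_{i<n}$, where
\begin{equation*}
x_1=J_{A_1}z_1,\quad x_i=J_{A_i}(x_{i-1}+z_i-z_{i-1})\;\;(1<i<n),\quad x_n=J_{A_n}(x_1+x_{n-1}-z_{n-1}).
\end{equation*}
Now $Da=(a_i-a_{i+1})_{i<n}$ and $Ka=(a_1,a_2-a_1,\ldots,a_{n-1}-a_{n-2},a_n-a_{n-1}-a_1)$. Thus $\scal{Qa}{a}=(a_1-a_n)^2$ and $\alpha=(1,\ldots,1)$.

\subsection{Campoy splitting}

We number the operators in the order of evaluation. Then $T\bz=\bz+2(x_{i+1}-x_1)_{i<n}$, where
\begin{equation*}
x_1=J_{\frac{1}{n-1}A_1}\Big(\tfrac{1}{n-1}\sum_{i<n}z_i\Big),\quad x_{i+1}=J_{A_{i+1}}(2x_1-z_i)\;\;(1\leq i<n).
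\end{equation*}
This is the scheme with $Da=2(a_1-a_{i+1})_{i<n}$ and $Ka=2\big((n-1)a_1,a_2-2a_1,\ldots,a_n-2a_1\big)$, applied to $2A_1,\ldots,2A_n$. The factor $2$ does not affect normal cone operators. We have $Q=0$ and $\alpha=(1,\ldots,1)$. The case $n=2$ is the Douglas-Rachford algorithm.

\begin{remark}
The graph splitting method of \cite{BCN} for a graph $G$ and a connected spanning subgraph $G'$ is, after rescaling the governing variable, a scheme with $K+K^\intercal=2\operatorname{Lap}(G)$ and $D^\intercal D=2\operatorname{Lap}(G')$. Here $\operatorname{Lap}$ is the graph Laplacian, and the relaxation parameters of \cite{BCN} are our $2\lambda_k$.
\end{remark}

\section{Main results}
\label{sec:main}

From now on, a scheme $(D,K)$ and parameters satisfying \eqref{e:lambda} are fixed. We first give a criterion for strong convergence in terms of operators. We then turn to convex sets, where the fixed point set and the limit can be described.

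\subsection{Balanced operators}

\begin{theorem}\label{t:op}
Let $c\in X$, and let $c_i^*\in A_ic$ satisfy $c_1^*+\cdots+c_n^*=0$. Suppose that each $A_i$ is balanced at $(c,c_i^*)$. Then, for every $\bz_0\in X^{n-1}$, there exist $\bar\bz\in\Fix T$ and a solution $\bar x$ of \eqref{e:prob} such that
\begin{equation*}
\bz_k\to\bar\bz\quad\text{and}\quad M\bz_k\to(\bar x,\ldots,\bar x).
\end{equation*}
\end{theorem}
\begin{proof}
Take $\bw$ with $D^\intercal\bw=(c_1^*,\ldots,c_n^*)$. Then $\hat\bz:=\alpha\otimes c+\bw\in\Fix T$ by Lemma~\ref{l:basic}(iii). Set
\begin{equation*}
\bx_k:=M\bz_k-\one\otimes c\quad\text{and}\quad\bu_k:=D^\intercal(\bz_k-\hat\bz)-K\bx_k.
\end{equation*}
Then $T\bz_k-\hat\bz=\bz_k-\hat\bz-D\bx_k$, and $(c+x_{k,i},c_i^*+u_{k,i})\in\gra A_i$ by \eqref{e:M}. These pairs are bounded, because $(\bz_k)$ is bounded and $M$ is Lipschitz. So they satisfy \eqref{e:bal} with a common constant $\kappa\geq1$.

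By \eqref{e:pair},
\begin{equation*}
b_k:=\|\bz_k-\hat\bz\|^2-\|T\bz_k-\hat\bz\|^2=2\scal{\bx_k}{\bu_k}+\scal{Q\bx_k}{\bx_k},
\end{equation*}
and both terms on the right are nonnegative. Using \eqref{e:pair}, then \eqref{e:bal} and the semidefiniteness of $Q$, we obtain
\begin{align*}
\scal{\bz_k-\hat\bz}{\bz_l-\hat\bz}&-\scal{T\bz_k-\hat\bz}{T\bz_l-\hat\bz}
=\scal{\bx_k}{\bu_l}+\scal{\bx_l}{\bu_k}+\scal{Q\bx_k}{\bx_l}\\
&\geq-\kappa\big(\scal{\bx_k}{\bu_k}+\scal{\bx_l}{\bu_l}\big)-\tfrac12\big(\scal{Q\bx_k}{\bx_k}+\scal{Q\bx_l}{\bx_l}\big)\\
&\geq-\tfrac{\kappa}{2}(b_k+b_l).
\end{align*}
Lemma~\ref{l:strong}, applied to $\bz\mapsto T(\bz+\hat\bz)-\hat\bz$, shows that $\bz_k\to\bar\bz\in\Fix T$. The statement about the shadows follows from the continuity of $M$ and Lemma~\ref{l:basic}(iii).
\end{proof}

\subsection{Convex sets}

In this subsection, $C_1,\ldots,C_n$ are closed convex subsets of $X$, and
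\begin{equation}\label{e:c}
A_i:=N_{C_i},\qquad Z:=C_1\cap\cdots\cap C_n,\qquad c\in\icr C_1\cap\cdots\cap\icr C_n.
\end{equation}
We also need the closed linear subspace
\begin{equation*}
E:=\menge{\bw\in X^{n-1}}{D^\intercal\bw\in(C_1-c)^\perp\times\cdots\times(C_n-c)^\perp}.
\end{equation*}
The decomposition of the fixed point set found for subspaces in \cite{BSW,ABCL} persists under \eqref{e:c}.

\begin{lemma}\label{l:fix}
We have $\Fix T=(\alpha\otimes Z)+E$ and $\alpha\otimes(Z-Z)\perp E$. Moreover, $M(\alpha\otimes x+\bw)=\one\otimes x$ for all $x\in Z$ and $\bw\in E$.
\end{lemma}
\begin{proof}
Let $x\in Z$, and let $u_i\in N_{C_i}x$ sum to zero. The numbers $\scal{c-x}{u_i}$ are nonpositive and sum to zero, so they all vanish. Therefore $\scal{y-c}{u_i}\leq0$ for every $y\in C_i$. Applying this also to $c-\delta(y-c)\in C_i$, we get $u_i\in(C_i-c)^\perp$. Conversely, $(C_i-c)^\perp\subseteq N_{C_i}x$. The formulas for $\Fix T$ and $M$ now follow from Lemma~\ref{l:basic}(iii).

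Write $\alpha=Da$ with $a\in\RR^n$. If $d\in Z-Z$ and $\bw\in E$, then $\scal{\alpha\otimes d}{\bw}=\sum_ia_i\scal{d}{(D^\intercal\bw)_i}=0$.
\end{proof}

\begin{theorem}[main result]\label{t:main}
Assume \eqref{e:c}. Let $\bz_0\in X^{n-1}$, generate $(\bz_k)_{k\in\NN}$ by \eqref{e:alg}, and set
\begin{equation*}
p:=\frac{1}{\|\alpha\|^2}\big(\alpha_1z_{0,1}+\cdots+\alpha_{n-1}z_{0,n-1}\big).
\end{equation*}
Then there exists $\bar x\in Z$ with the following properties.
\begin{enumerate}
\item The governing and shadow sequences converge strongly:
\begin{equation*}
\bz_k\to\alpha\otimes\bar x+P_E(\bz_0-\alpha\otimes c)\quad\text{and}\quad M\bz_k\to(\bar x,\ldots,\bar x).
\end{equation*}
\item $\bar x-p$ is orthogonal to every $d$ with $Z+\RR d=Z$. In particular, if $Z$ is an affine subspace, then $\bar x=P_Zp$.
\item If $\bz_0=\alpha\otimes p$, then $\|\bar x-P_Zp\|\leq\|p-P_Zp\|$.
\end{enumerate}
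\end{theorem}
\begin{proof}
(i): By Lemma~\ref{l:bal}, Theorem~\ref{t:op} applies with $c_i^*=0$. By Lemma~\ref{l:fix}, the limit is $\bar\bz=\alpha\otimes\bar x+\bar\bw$ with $\bar x\in Z$ and $\bar\bw\in E$, and $M\bz_k\to\one\otimes\bar x$. For $\bw\in E$, we have
\begin{equation*}
\scal{\bz_k-\bz_{k+1}}{\bw}=\lambda_k\scal{M\bz_k-\one\otimes c}{D^\intercal\bw}=0,
\end{equation*}
because $M\bz_k\in C_1\times\cdots\times C_n$. Hence $P_E(\bz_0-\alpha\otimes c)=P_E(\bar\bz-\alpha\otimes c)=\bar\bw$.

(ii)\&(iii): Let $x\in Z$, so that $\alpha\otimes x\in\Fix T$. We use in turn the orthogonality in Lemma~\ref{l:fix}, Fej\'er monotonicity, and the relation $\bz_0-\alpha\otimes p\perp\alpha\otimes X$:
\begin{equation}\label{e:fejer}
\|\alpha\|^2\|\bar x-x\|^2\leq\|\bar\bz-\alpha\otimes x\|^2\leq\|\bz_0-\alpha\otimes x\|^2=\|\alpha\|^2\|p-x\|^2+\|\bz_0-\alpha\otimes p\|^2.
\end{equation}
The choice $x=P_Zp$ gives (iii). If $Z+\RR d=Z$, then the choice $x=\bar x+td$ shows that $t\scal{p-\bar x}{d}$ is bounded above on $\RR$. This gives (ii).
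\end{proof}

\begin{remark}
For Ryu splitting, $p=z_{0,1}$. For Malitsky-Tam and Campoy splitting, $p$ is the average of the components of $\bz_0$. If each $C_i$ is a linear subspace, $c=0$, and $\lambda_k\equiv\lambda\in\left]0,1\right[$, then Theorem~\ref{t:main} reduces to the three main theorems of \cite{BSW}.
\end{remark}

\begin{example}
In $L^2[0,1]$, let $C_1$ be the box of Example~\ref{ex:box}. Let each other $C_i$ be a closed affine subspace, of any dimension and codimension, or a closed convex set with nonempty interior. Suppose that some feasible function is bounded away from $0$ and $1$ and is interior to the sets of the latter kind. Then every scheme converges in norm from every starting point.
\end{example}

\section{Sharpness}
\label{sec:sharp}

Condition \eqref{e:CQ} is not necessary for an individual problem, since in finite dimensions weak and strong convergence agree. We show that it becomes necessary once a set may be coupled to further variables by affine constraints.

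Fix two distinct indices $q,r\in\{1,\ldots,n\}$ and a nonempty closed convex set $C\subseteq X$.

\begin{definition}
A \emph{test problem} for $C$ is a feasibility problem in a space $H=X\times Y$ of the form
\begin{equation*}
C_q=C\times W,\qquad C_r=V,\qquad C_i=H\;\;\text{for $i\notin\{q,r\}$},
\end{equation*}
where $Y$ is a real Hilbert space, $W$ is a closed linear subspace of $Y$, and $V$ is a closed affine subspace of $H$. It \emph{passes through} $c\in C$ if $V\cap(\{c\}\times W)\neq\varnothing$.
\end{definition}

We keep writing $Z$ for the intersection of the sets. Since $\icr(C\times W)=(\icr C)\times W$, a test problem satisfies \eqref{e:CQ} exactly when it passes through a point of $\icr C$.

\subsection{A family of test problems}
\label{ss:family}

By \eqref{e:M} and \eqref{e:alpha}, replacing every $C_i$ by $(C_i-x)/\rho$, where $\rho>0$, and $\bz_0$ by $(\bz_0-\alpha\otimes x)/\rho$ only translates and rescales the governing and shadow sequences. This will allow us to reduce to the following situation, which we assume in this subsection:
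\begin{equation}\label{e:normal}
0\in C,\qquad e\in C,\qquad\|e\|=1,\qquad(\forall t>0)\;\;-te\notin C.
\end{equation}

Take $Y:=\ell^2\times\ell^2$ and $W:=\ell^2\times\{0\}$, and regard $X$ and $Y$ as subspaces of $H$. Let $(g_m)_{m\in\NN}$ be an orthonormal basis of $\{0\}\times\ell^2\subseteq Y$. Each $g_m$ is orthogonal to $C_q=C\times W$.

Fix $\varepsilon\in\left]0,1\right[$, and set $\varphi_m:=2^{-m}\varepsilon$ and $\sigma_m:=\prod_{j<m}\sin\varphi_j$. Telescoping gives $\sum_{j\geq m}\sigma_j^2\cos^2\varphi_j=\sigma_m^2$, which is $1$ for $m=0$. The space $\RR e\times W$ is separable and infinite-dimensional, so it has an orthonormal basis $(f_m)_{m\in\NN}$ in which the unit vector $e$ has coordinates $(\sigma_m\cos\varphi_m)_{m\in\NN}$. Define
\begin{equation*}
G_m:=\cspan\{f_j\mid j\geq m\},\qquad e_m:=\sigma_m^{-1}P_{G_m}e,\qquad h_m:=-(\sin\varphi_m)f_m+(\cos\varphi_m)e_{m+1}.
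\end{equation*}
Then $e_m=(\cos\varphi_m)f_m+(\sin\varphi_m)e_{m+1}$. Consequently, $e_m$ and $h_m$ are orthogonal unit vectors in $G_m$, and
\begin{equation}\label{e:hm}
f_m+(\sin\varphi_m)h_m=(\cos\varphi_m)e_m,\qquad\|h_m-f_{m+1}\|\leq\varphi_m+\varphi_{m+1};
\end{equation}
for the inequality, compare both vectors with $e_{m+1}$. The $X$-component of $x\in G_m$ is $\sigma_m\scal{x}{e_m}e$. Thus \eqref{e:normal} yields
\begin{equation}\label{e:wall}
\menge{x\in G_m}{0\leq\scal{x}{e_m}\leq1}\subseteq G_m\cap C_q\subseteq\menge{x\in G_m}{\scal{x}{e_m}\geq0}.
\end{equation}

For a sequence $\Theta=(\theta_j)_{j\in\NN}$ in $[0,1]$, consider the test problem with
\begin{equation*}
V=V_\Theta:=\cspan\{f_j+\theta_jg_j\mid j\in\NN\},
\end{equation*}
and denote its operators by $M_\Theta$ and $T_\Theta$. Both map $0$ to $0$. Because $g_j\perp C_q$,
\begin{equation}\label{e:inter}
V_\Theta\cap C_q=\cspan\{f_j\mid\theta_j=0\}\cap C_q.
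\end{equation}
The planes $\operatorname{span}\{f_j,g_j\}$ are mutually orthogonal, so $\|P_{V_\Theta}-P_{V_{\Theta'}}\|\leq\|\Theta-\Theta'\|_\infty$. Running through the recursion \eqref{e:Mrec}, we find $L\geq1$, depending only on the scheme, such that every $M_\Theta$ is $L$-Lipschitz and
\begin{equation}\label{e:pert}
\max\big\{\|M_\Theta\bz-M_{\Theta'}\bz\|,\|T_\Theta\bz-T_{\Theta'}\bz\|\big\}\leq L\|\Theta-\Theta'\|_\infty\|\bz\|.
\end{equation}

The next lemma shows that an arbitrarily small tilt of $f_m$ carries the iterates from $\alpha\otimes f_m$ to a nearly orthogonal position, with almost no loss of norm.

\begin{lemma}\label{l:transfer}
Let $m,k_*\in\NN$, let $\theta_0,\ldots,\theta_{m-1}\in\left]0,1\right]$, and let $\eta>0$. For $\theta\in[0,1]$, write $V_\theta$, $M_\theta$, $T_\theta$ for the objects associated with $(\theta_0,\ldots,\theta_{m-1},\theta,0,0,\ldots)$. If $\theta>0$ is small enough, then the iteration \eqref{e:alg} for $T_\theta$, started at time $k_*$ from $\bz_{k_*}=\alpha\otimes f_m$, satisfies
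\begin{equation*}
\|\bz_k-\alpha\otimes h_m\|\leq\eta\|\alpha\|\quad\text{for some $k>k_*$.}
\end{equation*}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{l:slow} in $H^{n-1}$ with the parameters $(\lambda_k)_{k\geq k_*}$. By \eqref{e:pert}, $T_\theta\to T_0$ uniformly on bounded sets. Abbreviate $f:=f_m$, $g:=g_m$, $h:=h_m$, and $\varphi:=\varphi_m$. Let $\iota_1,\ldots,\iota_n$ be the standard basis of $\RR^n$, and define $\gamma\in\RR^{n-1}\smallsetminus\{0\}$ by $D^\intercal\gamma=\iota_r-\iota_q$.

\emph{Step 1: the velocity.} Let $x\in G_m\cap C_q$ and $b\in\RR$. Set $a:=\scal{x}{f}$ and
\begin{equation}\label{e:yv}
\by:=\alpha\otimes x+b\,\gamma\otimes g,\qquad\bv:=\frac{b}{\|\alpha\|^2}\,\alpha\otimes f-\frac{a}{\|\gamma\|^2}\,\gamma\otimes g.
\end{equation}
We construct $\by_\theta\to\by$ with $\theta^{-1}(T_\theta\by_\theta-\by_\theta)\to\bv$.

Since $D$ is surjective with kernel $\RR\one$, there are $\mu,\nu\in\RR^n$ with $D\mu=\alpha/\|\alpha\|^2$, $D\nu=\gamma/\|\gamma\|^2$, and $\mu_q=\nu_q=0$. Then $\nu_r=\scal{D^\intercal\gamma}{\nu}=1$. Set
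\begin{align*}
a_\theta&:=a-\theta b\mu_r, &\bx_\theta&:=\one\otimes x-\theta b\,\mu\otimes f+\theta a_\theta\,\nu\otimes g,\\
b_\theta&:=b-\theta a_\theta\scal{\alpha}{\gamma}/\|\gamma\|^2, &\bu_\theta&:=b\,\iota_r\otimes(g-\theta f)-b_\theta\,\iota_q\otimes g.
\end{align*}
The $q$th component of $\bx_\theta$ is $x\in C_q$, and its $r$th component is $(x-af)+a_\theta(f+\theta g)\in V_\theta$. Moreover, $g\perp C_q$ and $g-\theta f\perp V_\theta$. So each component of $\bu_\theta$ is normal to the corresponding set at the corresponding component of $\bx_\theta$.

By \eqref{e:alpha}, the components of $K\bx_\theta$ sum to $-\alpha^\intercal D\bx_\theta=\theta bf-(b-b_\theta)g$. Those of $\bu_\theta$ sum to the negative of this vector. Hence there is a unique $\by_\theta$ with $D^\intercal\by_\theta=K\bx_\theta+\bu_\theta$, and $M_\theta\by_\theta=\bx_\theta$ by \eqref{e:M}. As $\theta\to0^+$,
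\begin{equation*}
D^\intercal\by_\theta\to(K\one)\otimes x+b(\iota_r-\iota_q)\otimes g=D^\intercal\by.
\end{equation*}
The matrix $D^\intercal$ has a left inverse, so $\by_\theta\to\by$. Finally, $\theta^{-1}(T_\theta\by_\theta-\by_\theta)=-\theta^{-1}D\bx_\theta\to\bv$.

\emph{Step 2: a half-space containing $\Fix T_0$.} We claim that
\begin{equation}\label{e:half}
(\forall\bz\in\Fix T_0)\quad\scal{\bz}{\alpha\otimes e_m}\geq0.
\end{equation}
Write $\bz=\alpha\otimes x+\bw$ as in Lemma~\ref{l:basic}(iii), and set $\bu:=D^\intercal\bw$. By \eqref{e:inter}, $x\in G_m\cap C_q$, so $\scal{x}{e_m}\geq0$ by \eqref{e:wall}. Next, $u_i=0$ for $i\notin\{q,r\}$, and thus $-u_q=u_r\in V_0^\perp$. Since $e_m\in G_m\subseteq V_0$, every $u_i$ is orthogonal to $e_m$. Therefore $\scal{\bw}{\alpha\otimes e_m}=\|\alpha\|^2\scal{\bu}{\mu\otimes e_m}=0$, and \eqref{e:half} follows.

\emph{Step 3: the curve.} Set
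\begin{equation*}
\omega:=\frac{1}{\|\alpha\|\|\gamma\|},\qquad\beta:=\frac{\|\alpha\|}{\|\gamma\|},\qquad t_*:=\frac{\pi}{2\omega},\qquad\tau:=t_*+\frac{\pi}{2\omega\sin\varphi},
\end{equation*}
so that $\beta/\|\alpha\|^2=\omega$ and $\beta\omega=1/\|\gamma\|^2$. With $s:=\omega(t-t_*)\sin\varphi$, define
\begin{equation*}
\big(x(t),b(t)\big):=
\begin{cases}
\big(\cos(\omega t)f,\,-\beta\sin(\omega t)\big),&\text{if $0\leq t\leq t_*$;}\\
\big((\sin s)h,\,-\beta\cos s\big),&\text{if $t_*\leq t\leq\tau$.}
\end{cases}
\end{equation*}
By \eqref{e:wall}, $x(t)\in G_m\cap C_q$. Let $\by(t)$ and $\bv(t)$ be given by \eqref{e:yv}. Then $\by$ is a continuous piecewise $C^1$ curve from $\alpha\otimes f$ to $\alpha\otimes h$, and Step~1 provides \eqref{e:slow1}.

For $0\leq t<t_*$, differentiation gives $\by'(t)=\bv(t)$, so \eqref{e:slow2} holds trivially. For $t_*\leq t<\tau$, we have $\scal{x(t)}{f}=-\sin\varphi\sin s$, and the terms in $\gamma\otimes g$ of $\bv(t)$ and $\by'(t)$ agree. Using \eqref{e:hm}, we are left with
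\begin{equation*}
\bv(t)-\by'(t)=-\omega(\cos s)\,\alpha\otimes\big(f+(\sin\varphi)h\big)=-\omega(\cos s)(\cos\varphi)\,\alpha\otimes e_m.
\end{equation*}
On this interval, $\cos s\geq0$ and $\by(t)\perp\alpha\otimes e_m$. So \eqref{e:slow2} follows from \eqref{e:half}, and Lemma~\ref{l:slow} gives the conclusion.
\end{proof}

\subsection{Strong convergence characterizes the intrinsic core}

We now perform infinitely many of these turns in succession. Chaining almost lossless quarter turns is the strategy of Hundal \cite{Hundal}, also followed in \cite{BLW}. There, the turns are built into a specially designed cone. Here the convex set is given, and the turns are built into the subspace.

\begin{theorem}[converse of the main result]\label{t:converse}
For $c\in C$, the following are equivalent.
\begin{enumerate}
\item $c\in\icr C$.
\item For every test problem through $c$, every governing sequence converges strongly.
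\item For every test problem through $c$, every shadow sequence converges strongly.
\end{enumerate}
If $c\notin\icr C$, then there are a test problem with $Z=\{(c,0)\}$ and a starting point for which no component of the shadow sequence converges strongly.
\end{theorem}
\begin{proof}
Theorem~\ref{t:main} gives (i)$\Rightarrow$(ii), and the continuity of $M$ gives (ii)$\Rightarrow$(iii). It remains to prove the last assertion.

Let $c\notin\icr C$. Then some $x\in C$ satisfies $c-\delta(x-c)\notin C$ for all $\delta>0$, and necessarily $x\neq c$. After translating by $c$ and dividing by $\|x-c\|$, we may assume that $c=0$ and that \eqref{e:normal} holds. We use the construction of Section~\ref{ss:family}, with $\varepsilon$ so small that $7L\varepsilon\|\alpha\|\leq\tfrac12$.

Set $k_0:=0$ and $\theta_{-1}:=1$. Suppose that $\theta_0,\ldots,\theta_{m-1}$ and $k_m$ have been chosen. By Lemma~\ref{l:transfer}, we can choose $\theta_m\in\left]0,\theta_{m-1}\right]$ with
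\begin{equation}\label{e:small}
Lk_m\theta_m\leq\varphi_m,
\end{equation}
and $k_{m+1}>k_m$, such that the following holds for $\Theta_m:=(\theta_0,\ldots,\theta_m,0,0,\ldots)$. The iteration for $T_{\Theta_m}$, started at time $k_m$ from $\alpha\otimes f_m$, is within $\varphi_m\|\alpha\|$ of $\alpha\otimes h_m$ at time $k_{m+1}$. Call this finite orbit the $m$th \emph{model orbit}.

Let $\Theta:=(\theta_m)_{m\in\NN}$. By \eqref{e:inter}, the corresponding test problem has $Z=\{0\}$. Let $(\bz_k)$ be its governing sequence with $\bz_0:=\alpha\otimes f_0$, and set $d_m:=\|\bz_{k_m}-\alpha\otimes f_m\|$.

The $m$th model orbit stays in the ball of radius $\|\alpha\|$ about $0$. On that ball, $T_\Theta$ and $T_{\Theta_m}$ differ by at most $L\theta_{m+1}\|\alpha\|$, by \eqref{e:pert}. Since $T_\Theta$ is nonexpansive, each step increases the distance between $\bz_k$ and the model orbit by at most this amount. By \eqref{e:small}, their distance at time $k_{m+1}$ is at most $d_m+\varphi_{m+1}\|\alpha\|$. Together with \eqref{e:hm}, this yields
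\begin{equation*}
d_{m+1}\leq d_m+\big(\varphi_{m+1}+\varphi_m+(\varphi_m+\varphi_{m+1})\big)\|\alpha\|=d_m+3\varphi_m\|\alpha\|.
\end{equation*}
As $d_0=0$ and $\sum_m\varphi_m=2\varepsilon$, we get $d_m\leq6\varepsilon\|\alpha\|$ for all $m$.

Let $m\geq1$. Then $f_m\in V_{\Theta_{m-1}}\cap C_q$, so $M_{\Theta_{m-1}}(\alpha\otimes f_m)=\one\otimes f_m$. By \eqref{e:pert} and \eqref{e:small},
\begin{equation*}
\|M_\Theta\bz_{k_m}-\one\otimes f_m\|\leq Ld_m+L\theta_m\|\alpha\|\leq7L\varepsilon\|\alpha\|\leq\tfrac12.
\end{equation*}
The vectors $f_m$ are orthonormal. So, in each component, any two of the shadows at the times $k_1,k_2,\ldots$ are at least $\sqrt2-1$ apart.
\end{proof}

\begin{remark}
Apply Theorem~\ref{t:converse} to the box of Example~\ref{ex:box} and the function $c(t)=t$. We obtain sets whose \emph{quasi relative interiors} share the point $(c,0)$, and for which strong convergence fails. Thus, for every scheme and every parameter sequence satisfying \eqref{e:lambda}, Theorem~\ref{t:main} becomes false if intrinsic cores are replaced by quasi relative interiors.
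\end{remark}

\subsection{The projection property characterizes affine subspaces}

We start with an elementary observation.

\begin{lemma}\label{l:line}
Suppose that $C$ is not an affine subspace, and let $c\in\icr C$. Then there exists $c'\in C\smallsetminus\{c\}$ such that $c'-t(c-c')\notin C$ for all $t>0$. In particular, $c'\notin\icr C$.
\end{lemma}
\begin{proof}
The convex set $C-c$ is not a linear subspace, so it is not closed under multiplication by real scalars. Hence some line through $c$ meets $C$ in a closed interval that is neither $\{c\}$ nor the whole line. Let $c'$ be an endpoint. Since $c\in\icr C$, we have $c'\neq c$.
\end{proof}

\begin{corollary}
The shadow sequences of all consistent test problems for $C$ converge strongly if and only if $C$ is an affine subspace.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:converse}, the first property means that $\icr C=C$. Now use Lemma~\ref{l:line}.
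\end{proof}

If $C$ is affine, then the limit for every consistent test problem is the projection, by Theorem~\ref{t:main}(ii). For every other $C$ with nonempty intrinsic core, the estimate in Theorem~\ref{t:main}(iii) has the best possible constant.

\begin{theorem}\label{t:notproj}
Suppose that $C$ is not an affine subspace, let $c\in\icr C$, and let $0<\eta<1$. Then there are a test problem through $c$ and a point $p\in H\smallsetminus Z$ such that, for $\bz_0=\alpha\otimes p$, the limit $\bar x$ in Theorem~\ref{t:main} satisfies
\begin{equation*}
\|\bar x-P_Zp\|\geq(1-\eta)\|p-P_Zp\|.
\end{equation*}
\end{theorem}
\begin{proof}
Take $c'$ from Lemma~\ref{l:line}. After translating and rescaling, we have $c'=0$, and \eqref{e:normal} holds with $e=c$. Consider the test problem of Section~\ref{ss:family} with $\Theta=(\theta,0,0,\ldots)$ and $\theta>0$. It passes through $e$, because $e_1/\sigma_1\in V_\Theta\cap(\{e\}\times W)$.

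By \eqref{e:inter}, $Z=G_1\cap C_q$. Since $e_2\in G_2$ and the vectors $h_1,e_1$ lie in $G_1$, this set is nontrivial; what we need is that it contains $0$ and, by \eqref{e:wall}, $e_1$. Set $p:=f_0$. Then $p\perp Z$, so $P_Zp=0$ and $\|p-P_Zp\|=1$.

Choose $\varepsilon=\eta/2$, so that $\|h_0-e_1\|\leq\varphi_0=\eta/2$. By Lemma~\ref{l:transfer}, for small $\theta$ some iterate lies within $(\eta/2)\|\alpha\|$ of $\alpha\otimes h_0$, and hence within $\eta\|\alpha\|$ of $\alpha\otimes e_1\in\Fix T_\Theta$. By Fej\'er monotonicity, so does the limit $\bar\bz$. The first inequality in \eqref{e:fejer} gives $\|\bar x-e_1\|\leq\eta$. Therefore $\|\bar x-P_Zp\|=\|\bar x\|\geq1-\eta$.
\end{proof}

\section{Conclusion}
\label{sec:end}

The strong convergence that Bauschke, Singh, and Wang found for subspaces holds for all closed convex sets whose intrinsic cores intersect. This is true for Ryu, Malitsky-Tam, and Campoy splitting, for every other scheme, and for all divergent-series relaxation parameters. The limit is the projection when the intersection is affine. In the sense of Theorem~\ref{t:converse}, the intrinsic core consists of exactly those points of a convex set that guarantee strong convergence.

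We leave two questions open. First, does Theorem~\ref{t:op} have a converse for general maximally monotone operators, with linear relations in the role of the affine constraints? Second, does it extend to the schemes with forward steps considered in \cite{DTT}?

\end{document}
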